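\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Mk}{\mathcal{M}_k}
\newcommand{\SN}{\mathcal{S}_N}
\newcommand{\FN}{\mathcal{F}_N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sumd}[1]{\sideset{}{'}\sum_{n=0}^{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Sharp Rates for Evaluating Non-Analytic Functions of Matrices\\ by Chebyshev Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the degree $N$ Chebyshev approximation of $f(A)$, where $A$ is a $k\times k$ matrix with spectrum in $[-1,1]$ and $f^{(r)}$ has bounded variation. Suppose that the Jordan blocks of $A$ have size at most $m$, that those at $\pm1$ have size at most $p$, where $1\le p\le m$, and that $r>\gamma=\max\{m-1,2p-3\}$. We prove that the error is $O(N^{\gamma-r})$. For $p=m\ge2$ this is one order better than the bound of Sharon and Shkolnisky. With the smallest admissible $m$ and $p$, it is the exact worst-case order over $f$ for every $A$ with $A^2\ne I$. Our bound depends on $A$ only through a resolvent constant and, possibly, a factor $\log(1+\min\{N,k\})$. In the spectral norm, under a fixed and sufficiently large bound on the resolvent constant, this factor is needed exactly when $m\ge\max\{2,2p-2\}$. A smooth filter on the coefficients gives the rate $N^{m-1-r}$ for all $r\ge m$, with no logarithm and no loss at the endpoints.
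\end{abstract}

\section{Introduction}

We consider the problem of computing $f(A)$ when the spectrum of $A$ lies in $[-1,1]$ and $f$ has only finitely many derivatives. A standard method is to substitute $A$ into the partial sum $\SN(f)$ of the Chebyshev series of $f$; see the survey \cite{GKL}. For Hermitian $A$ the scalar theory applies, and the error is $O(N^{-r})$ when $f^{(r)}$ has bounded variation \cite{LWL,ATAP}. For other matrices, two further effects appear. A Jordan block brings in derivatives of the scalar error, and an ill-conditioned eigenvector basis may amplify that error.

Sharon and Shkolnisky \cite{SS} analyzed this situation in terms of the size $m$ of the largest Jordan block. Their main rate estimate \cite[Theorem 3.7]{SS} is $O(N^{2m-2-r})$ for $r\ge2m-1$. It improves to $O(N^{m-1-r})$ when there is no nontrivial block at $\pm1$ \cite[Corollary 3.8]{SS}. Both constants contain the condition number of a Jordan basis. In a second estimate \cite[Theorem 3.9]{SS}, designed to be independent of the matrix size, each order of convergence costs two derivatives of $f$, and the constant is expressed through an infinite series involving both $f$ and $A$.

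The closest scalar work we know is that of Wang \cite{Wang}, on functions $|x-\xi|^rg(x)$ with $g$ analytic. For a fixed interior point $\xi$, \cite[Theorem 2.5]{Wang} shows that the $j$-th derivative of the error is $O(N^{j-r})$ at interior points and $O(N^{2j-1-r})$ at $\pm1$, provided that both exponents are negative. These are the exponents that we obtain for the whole bounded variation class. On the matrix side, the usual substitute for a Jordan basis is a resolvent bound, as in the Kreiss matrix theorem \cite{LT,Spijker}. Toh and Trefethen \cite{TT} used such a bound to estimate individual Faber polynomials of a matrix. For matrix powers, resolvent conditions with a special exponent at one boundary point are studied in \cite{Arnold,BS}. In that setting it is known that partial sums of the resolvent series may lose a logarithm in Banach spaces, while smoother means do not \cite{Arnold,SW}. Majdak and Suciu \cite{MS} recently showed that there is no such loss in Hilbert space under the first order Kreiss condition.

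\subsection*{Our contribution}

Let the Jordan blocks of the $k\times k$ matrix $A$ have size at most $m$, and size at most $p$ at $\pm1$, where $1\le p\le m$. Throughout the paper,
\[ \gamma=\max\{m-1,\,2p-3\}. \]
We measure $A$ by a resolvent constant $K_{m,p}(A)$, and $f$ by the total variation $V_r(f)$ of $f^{(r)}$. Our main estimate, Theorem~\ref{thm:main}, states that for $N\ge r>\gamma$ and in any matrix norm,
\[ \norm{f(A)-\SN(f)(A)}\le C(m,r)\,K_{m,p}(A)\,V_r(f)\,N^{\gamma-r}\cdot
\begin{cases}1,& m\le 2p-3,\\ \log(1+\min\{N,k\}),& m\ge2p-2.\end{cases} \]
For $p=m\ge2$, this gains one order over \cite[Theorem 3.7]{SS} and gives convergence with one derivative fewer. The constant can also stay bounded on families of matrices whose Jordan bases become arbitrarily ill-conditioned.

The estimate is sharp in two senses. With the smallest admissible $m$ and $p$, the exponent is exact for each individual matrix with $A^2\neq I$ (Theorem~\ref{thm:each}). In addition, for the spectral norm and each sufficiently large $K$, we find the order of the worst error over all matrices with $K_{m,p}(A)\le K$, jointly in $N$ and $k$. The logarithm is present if and only if $m\ge\max\{2,2p-2\}$ (Theorem~\ref{thm:size}). Its absence for $m=1$ is deduced from \cite{MS}.

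Both the logarithm and the loss at $\pm1$ come from cutting the series abruptly. If the same coefficients are damped by a smooth filter, the error is at most a constant times $K_{m,m}(A)V_r(f)N^{m-1-r}$ for $r\ge m$ and $N\ge2r$. No polynomial of degree $N$ has a smaller order of error on all Jordan blocks of size $m$ (Theorem~\ref{thm:filter}). For spectra away from $\pm1$ we prove a converse: the best constant in the filtered estimate, together with the first few powers of $A$, controls $K_{m,m}(A)$ independently of $k$ (Theorem~\ref{thm:converse}). Table~\ref{tab} compares the smoothness requirements.

\begin{table}[ht]\centering
\begin{tabular}{l|l|c|c|c}
Blocks at $\pm1$ & Expansion & \cite{SS} & \cite{SS}, independent of $k$ & This paper\\ \hline\hline
Unrestricted & truncated & $2m+\ell-2$ & $2m+2\ell+1$ & $2m+\ell-3$\\ \hline
Of size at most $1$ & truncated & $m+\ell-1$ & $m+2\ell$ & $m+\ell-1$\\ \hline
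Unrestricted & filtered & -- & -- & $m+\ell-1$
\end{tabular}
\caption{The order $r$ for which $V_r(f)<\infty$ gives the rate $N^{-\ell}$, for $m\ge2$ and $\ell\ge1$. The entries of the last column are optimal, and they hold in the spectral norm with constants independent of $k$ (Corollary~\ref{cor:jordan} and Theorem~\ref{thm:filter}). The earlier values are from \cite[Table 1]{SS}. In \cite[Corollary 3.10]{SS}, whose proof is omitted, $m+\ell$ appears in place of $m+2\ell$.}\label{tab}
\end{table}

\subsection*{The structure of the paper}

Section~\ref{sec:background} fixes the notation and collects the scalar tools. Section~\ref{sec:matrix} contains the error bounds and the statements on their sharpness. Section~\ref{sec:examples} applies them to concrete matrices. The longer proofs are deferred to Appendix~\ref{app}.

\section{Background and notation}\label{sec:background}

Let $T_n(\cos\phi)=\cos n\phi$. The Chebyshev coefficients and partial sums of $f$ are
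\[ \alpha_n[f]=\frac2\pi\int_0^\pi f(\cos\phi)\cos n\phi\dd\phi,\qquad \SN(f)=\sumd{N}\alpha_n[f]T_n, \]
where the prime halves the term $n=0$. For an integer $r\ge1$, let $W_r$ consist of the functions $f\colon[-1,1]\to\mathbb C$ such that $f^{(r-1)}$ is absolutely continuous and $f^{(r)}$ agrees almost everywhere with a function of bounded variation. The least variation of such a function is $V_r(f)$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $m$, $r$ and, when one is used, the filter. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

Our model function is $f_r(x)=x_+^r/r!$, where $x_+=\max\{x,0\}$. It satisfies $V_r(f_r)=1$ and
\begin{equation}\label{eq:model}
\alpha_n[f_r]=\frac2\pi\,\frac{\sin((n-r)\pi/2)}{\prod_{j=0}^r(n-r+2j)},\qquad n>r.
\end{equation}
This follows by induction from the step function $f_0$, using $2n\,\alpha_n[f]=\alpha_{n-1}[f']-\alpha_{n+1}[f']$.

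To a point $z\in\mathbb C\setminus[-1,1]$ we always attach $s>0$, $\theta\in\mathbb R$, $w$ and $\rho$ by
\[ z=\cos(\theta+is)=\tfrac12(w+w^{-1}),\qquad w=e^{i\theta-s},\qquad \rho=|\sin\theta|+s. \]
We also put
\[ d=d(z)=\dist(z,[-1,1]),\qquad b=b(z)=\dist(z,\{-1,1\}),\qquad \Omega=\{z:0<d(z)\le1\}. \]
The generating function of the Chebyshev polynomials can be written as
\begin{equation}\label{eq:gen}
g_z(x):=\frac1{z-x}=\frac{4w}{1-w^2}\sumd{\infty}w^nT_n(x).
\end{equation}

\begin{lemma}\label{lem:geom}
If $z\in\Omega$ then $s\le3/2$, and if $s\le3/4$ then $z\in\Omega$. For $s\le3/2$,
\[ d\asymp s\rho,\qquad b\asymp\rho^2,\qquad |1-w^2|\asymp\rho . \]
In particular, $s\gtrsim d$ on $\Omega$.
\end{lemma}
\begin{proof}
The first sentence follows from $2\cosh s=|z-1|+|z+1|\le2+2d$ and $d\le|z-\cos\theta|\le\sinh s$. Since $|\sin(\theta+is)|^2=\sin^2\theta+\sinh^2s$, we have $b\asymp|z^2-1|\asymp\rho^2$ and $|1-w^2|=2|w||\sin(\theta+is)|\asymp\rho$. In the same way,
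\[ |z-\cos\phi|\asymp(a_++s)(a_-+s),\qquad a_\pm=|\sin((\theta\pm\phi)/2)|. \]
As $a_++a_-\ge|\sin\theta|$, the product is at least $s\rho$, with equality at $\phi=\theta$.
\end{proof}

We write $f$ as a superposition of the functions $g_z$. The idea of doing so with a measure that is small near the spectrum comes from Dyn'kin's functional calculus \cite{Dynkin}.

\begin{lemma}\label{lem:cauchy}
For $f\in W_r$ there are a polynomial $q$ of degree at most $r$ and a complex measure $\nu$ on $\Omega$ such that
\begin{equation}\label{eq:rep}
f=q+\int g_z\dd\nu(z)\ \text{ on }[-1,1],\qquad |\nu|(\{d\le\tau\})\lesssim V_r(f)\,\tau^{r+1}\ \text{ for }0<\tau\le1.
\end{equation}
Consequently, for $0\le a<r+1$, $c>0$ and $N\ge1$,
\begin{equation}\label{eq:moment}
\int d^{-a}e^{-cNd}\dd|\nu|\le C(a,c,r)\,V_r(f)\,N^{a-r-1}.
\end{equation}
The bound remains true if the integrand is multiplied by $\log(2/d)$ and the right-hand side by $\log(1+N)$.
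\end{lemma}
\begin{proof}
Taylor's formula gives $f(x)=q(x)+\frac1{r!}\int(x-t)_+^r\dd\mu(t)$, where $\mu$ is a measure on $(-1,1)$ of total variation $V_r(f)$. Let $\nu_t$ be the measure $(z-t)^r\dd z/(2\pi i)$ on the positively oriented boundary of the rectangle $t\le\operatorname{Re}z\le3/2$, $|\operatorname{Im}z|\le1/2$. Cauchy's formula gives $\int g_z(x)\dd\nu_t(z)=(x-t)_+^r$ for $x\in[-1,1]$. This includes $x=t$, where we integrate the polynomial $(z-t)^{r-1}$. On the left side of the rectangle $d=|z-t|$, and on the other sides $1/2\le d\le1$. Hence $|\nu_t|(\{d\le\tau\})\lesssim\tau^{r+1}$, and $\nu=\frac1{r!}\int\nu_t\dd\mu(t)$ satisfies \eqref{eq:rep}.

The set $2^{-j-1}<d\le2^{-j}$ contributes at most a constant times $V_r(f)2^{-j(r+1-a)}\exp(-cN2^{-j-1})$ to \eqref{eq:moment}, and on this set $\log(2/d)\le j+2$. Summing over $j\ge0$ proves both bounds.
\end{proof}

We need three more facts, proved in Appendix~\ref{app:tools}. The first combines the classical treatment of the Dirichlet integral with a lemma of Spijker. The other two are routine. For a power series $h(\xi)=\sum h_j\xi^j$ we write $h^{[n]}(\xi)=\sum_{j\le n}h_j\xi^j$.

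\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Let $h$ be a quotient of two polynomials of degree at most $D\ge1$, with no pole in the closed unit disc, and suppose that $|h|\le1$ there. Then, with an absolute constant $C$, for all $n\ge0$, $|\xi|=1$ and $|\zeta|<1$,
\[ |h^{[n]}(\xi)|\le C\log(1+D),\qquad |h(\zeta)-h^{[n]}(\zeta)|\le C|\zeta|^{n}\log(1+D). \]
\item[(b)] Let $\psi\in C^J(\mathbb R)$ satisfy $|\psi^{(j)}(x)|\le M(1+|x|)^{-2}$ for $0\le j\le J$, and let $0<\varepsilon\le1$. Then $\Psi(u)=\sum_{n\in\mathbb Z}\psi(\varepsilon n)e^{inu}$ satisfies
\[ |\Psi(u)|\le C_JM\varepsilon^{-1}(1+|u|/\varepsilon)^{-J},\qquad |u|\le\pi. \]
\item[(c)] Let $\omega(x)=(1-x^2)^{r+1}$. Every polynomial $q$ of degree at most $n$, $n\ge1$, satisfies
\[ V_r(\omega q)\lesssim n^{r+1}\int_0^\pi|q(\cos\phi)|\dd\phi. \]
\end{enumerate}
\end{lemma}

\section{Matrix Chebyshev expansion}\label{sec:matrix}

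Let $\Mk$ be the set of complex $k\times k$ matrices with spectrum in $[-1,1]$. Unless stated otherwise, $\norm{\cdot}$ is an arbitrary norm on $\mathbb C^{k\times k}$, and the implied constants do not depend on it. The spectral norm is $\norm{\cdot}_2$. We define $f(A)$ through the Jordan form \cite[Definition 1.2]{Higham}, so that a block of size $n$ with eigenvalue $\lambda$ contributes the entries $f^{(j)}(\lambda)/j!$, $0\le j<n$.

\subsection{Definition of the resolvent constant}

\begin{definition}[Resolvent constant]
For $A\in\Mk$ and integers $1\le p\le m$, put $R(z)=(zI-A)^{-1}$ and
\[ K_{m,p}(A)=\sup_{z\in\Omega}\,d(z)^m\,b(z)^{p-m}\,\norm{R(z)}. \]
\end{definition}

Thus $K_{m,m}(A)$ is the best constant in $\norm{R(z)}\le Kd(z)^{-m}$ on $\Omega$. The next lemma relates the definition to the Jordan form.

\begin{lemma}\label{lem:jordan}
$K_{m,p}(A)$ is finite if and only if all Jordan blocks of $A$ have size at most $m$ and those at $\pm1$ have size at most $p$. In this case let $A=Z^{-1}JZ$ be a Jordan decomposition, and let $0<\delta\le1$ be such that all blocks of size greater than $p$ have their eigenvalue in $[-1+\delta,1-\delta]$. Then, in the spectral norm,
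\[ K_{m,p}(A)\le m\,(2/\delta)^{m-p}\norm{Z}_2\norm{Z^{-1}}_2 . \]
\end{lemma}
\begin{proof}
A block of size $n$ at $\lambda$ gives $R$ a pole of order at least $n$. Taking $z=\lambda+iy$ with $y\to0$ proves necessity. Conversely, the resolvent of this block has spectral norm at most $\sum_{j=1}^n|z-\lambda|^{-j}$. For $j\le p$ we have $d^mb^{p-m}|z-\lambda|^{-j}\le1$, since $d\le\min\{1,b,|z-\lambda|\}$. If $|\lambda|\le1-\delta$, then $b+|z-\lambda|\ge\delta$, and so $b|z-\lambda|\ge d\delta/2$. For $p\le j\le m$ this gives
\begin{equation}\label{eq:interior}
\frac{d^mb^{p-m}}{|z-\lambda|^{j}}=\Big(\frac db\Big)^{m-j}\Big(\frac d{|z-\lambda|}\Big)^{p}\Big(\frac d{b|z-\lambda|}\Big)^{j-p}\le(2/\delta)^{m-p}.
\end{equation}
Summing over $j$ completes the proof.
\end{proof}

We work with the matrix version of \eqref{eq:gen}, which is also used in \cite{LowSu}:
\[ P(w)=\sumd{\infty}w^nT_n(A)=\frac{1-w^2}{2}\,(I-2wA+w^2I)^{-1}=\frac{1-w^2}{4w}R(z),\qquad |w|<1. \]
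By Lemma~\ref{lem:geom},
\begin{equation}\label{eq:P}
\norm{P(w)}\lesssim K_{m,p}(A)\,s^{-m}\rho^{-\beta}\quad\text{for } s\le 3/4,\qquad\text{where }\beta=2p-1-m .
\end{equation}
Suppose that the blocks of $A$ have size at most $m$, and let $f\in W_r$ with $r\ge m$. Then $\int d^{-m}\dd|\nu|<\infty$ by \eqref{eq:moment}. We may therefore differentiate \eqref{eq:rep} $m-1$ times under the integral, and also compute Chebyshev coefficients under it. For $N\ge r$ we have $\SN(q)=q$, and hence
\begin{equation}\label{eq:error}
f(A)-\SN(f)(A)=\int\big(g_z-\SN(g_z)\big)(A)\dd\nu(z).
\end{equation}

\subsection{The truncated expansion}

The estimates in \cite[Section 3.3]{SS} add up the norms of the discarded terms. We estimate the tail as a whole, which retains the cancellation between them. By \eqref{eq:error}, it suffices to do so for $g_z$.

\begin{lemma}\label{lem:key}
Let $A\in\Mk$ and $K=K_{m,p}(A)<\infty$. For $z\in\Omega$ and $N\ge1$,
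\[ \norm{(g_z-\SN(g_z))(A)}\lesssim K\,d^{-\gamma-1}e^{-Ns/2}\cdot
\begin{cases}1,&m\le2p-3,\\ \min\{\log(3/s),\log(1+k)\},&m\ge2p-2.\end{cases} \]
\end{lemma}
\begin{proof}
Put $\tau=e^{-s/2}$ and $\zeta=\tau e^{i\theta}$, so that $w=\tau\zeta$. Let $\Phi$ be a linear functional of norm one on $\mathbb C^{k\times k}$, and set
\[ h(\xi)=\Phi(P(\tau\xi))=\sum_{n\ge0}h_n\xi^n,\qquad t=\sum_{n>N}h_n\zeta^n . \]
By \eqref{eq:gen} and Lemma~\ref{lem:geom}, it is enough to bound $|t|/\rho$ uniformly in $\Phi$. The function $h$ is a quotient of polynomials of degree at most $2k$, and it has no pole in the closed unit disc. Since $s/2\le3/4$, \eqref{eq:P} gives
\begin{equation}\label{eq:h}
|h(e^{i\phi})|\lesssim Ks^{-m}\rho_\phi^{-\beta},\qquad \rho_\phi=|\sin\phi|+s.
\end{equation}

We first prove the bounds that do not involve $k$. Let $\eta_\phi=|\phi-\theta|+s$. For $|\phi-\theta|\le\pi$ we have $|1-\zeta e^{-i\phi}|\gtrsim\eta_\phi$, and therefore
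\[ |t|=\bigg|\frac1{2\pi}\int_{\theta-\pi}^{\theta+\pi}h(e^{i\phi})\frac{(\zeta e^{-i\phi})^{N+1}}{1-\zeta e^{-i\phi}}\dd\phi\bigg|\lesssim Ks^{-m}\tau^NY,\qquad Y=\int_{\theta-\pi}^{\theta+\pi}\frac{\mathrm d\phi}{\rho_\phi^{\beta}\,\eta_\phi}. \]
If $\beta\le0$, then $Y\lesssim\log(3/s)$. If $\beta\ge1$, the inequality $\rho\le\rho_\phi+\eta_\phi$ gives
\[ \rho Y\le\int\big(\rho_\phi^{1-\beta}\eta_\phi^{-1}+\rho_\phi^{-\beta}\big)\dd\phi\le\int\big(2\rho_\phi^{-\beta}+\eta_\phi^{-\beta}\big)\dd\phi. \]
The last integral is $\lesssim\log(3/s)$ for $\beta=1$ and $\lesssim s^{1-\beta}$ for $\beta\ge2$. Thus, with $L=\log(3/s)$,
\begin{equation}\label{eq:cases}
\frac{|t|}\rho\lesssim K\tau^N\cdot\begin{cases}s^{-m}\rho^{-1}L,&\beta\le0,\\ s^{-m}\rho^{-2}L,&\beta=1,\\ s^{-(2p-2)}\rho^{-2},&\beta\ge2.\end{cases}
\end{equation}
In the three cases, $\gamma+1$ equals $m\ge1$, $m=2p-2\ge2$ and $2p-2\ge2$, respectively. Since $\rho\le5/2$, in each case the product of the powers of $s$ and $\rho$ is $\lesssim(s\rho)^{-\gamma-1}\asymp d^{-\gamma-1}$. Note that $\beta\ge2$ is the condition $m\le2p-3$.

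It remains to prove the first two cases of \eqref{eq:cases} with $L=\log(1+k)$. For $\beta\le0$ this follows from \eqref{eq:h} and Lemma~\ref{lem:tools}(a). For $\beta=1$ we apply that lemma to $G(\xi)=(1-\xi^2)h(\xi)$, which by \eqref{eq:h} satisfies $|G|\lesssim Ks^{-m}$ on the unit circle. Comparing coefficients, we get
\[ h_n=\tfrac12\big(G^{[n]}(1)+(-1)^nG^{[n]}(-1)\big),\qquad
(1-\zeta^2)t=h_{N+1}\zeta^{N+1}+h_{N+2}\zeta^{N+2}+G(\zeta)-G^{[N+2]}(\zeta). \]
Hence $|1-\zeta^2||t|\lesssim Ks^{-m}\tau^N\log(1+k)$. Since $|1-\zeta^2|\asymp\rho$ by Lemma~\ref{lem:geom}, the proof is complete.
\end{proof}

We can now prove the main estimate.

\begin{theorem}\label{thm:main}
Let $1\le p\le m$ and $r>\gamma=\max\{m-1,2p-3\}$. Let $A\in\Mk$ have Jordan blocks of size at most $m$, and of size at most $p$ at $\pm1$. Then, for all $f\in W_r$ and $N\ge r$,
\[ \norm{f(A)-\SN(f)(A)}\le C\,K_{m,p}(A)\,V_r(f)\,N^{\gamma-r}\cdot
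\begin{cases}1,& m\le 2p-3,\\ \log(1+\min\{N,k\}),& m\ge2p-2,\end{cases} \]
where $C$ depends only on $m$ and $r$.
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:key} into \eqref{eq:error}. Since $s\gtrsim d$, we have $e^{-Ns/2}\le e^{-cNd}$ with an absolute constant $c>0$, and $\log(3/s)\lesssim\log(2/d)$. Now apply \eqref{eq:moment} and its logarithmic version with $a=\gamma+1<r+1$.
\end{proof}

If a Jordan basis is allowed in the constant, the logarithm can be dropped.

\begin{corollary}\label{cor:jordan}
Under the assumptions of Theorem~\ref{thm:main}, and with $Z$ and $\delta$ as in Lemma~\ref{lem:jordan},
\[ \norm{f(A)-\SN(f)(A)}_2\lesssim\norm{Z}_2\norm{Z^{-1}}_2\,\delta^{p-m}\,V_r(f)\,N^{\gamma-r}. \]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:jordan} to each Jordan block separately. Each block has size at most $m$.
\end{proof}

To discuss sharpness, we introduce the worst-case error
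\[ E_N(A)=\sup\{\norm{f(A)-\SN(f)(A)}:f\in W_r,\ V_r(f)\le1\}. \]

\begin{theorem}\label{thm:each}
Let $A\in\Mk$ with $A^2\ne I$. Let $m$ be the size of its largest Jordan block, and let $p$ be the size of its largest block at $\pm1$, with $p=1$ if there is none. If $r>\gamma$, there are $c,C>0$, depending on $A$, $r$ and the norm, such that
\[ cN^{\gamma-r}\le E_N(A)\le CN^{\gamma-r},\qquad N\ge2r+2. \]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound it suffices to exhibit one large entry of the error on one Jordan block.

Suppose that $\gamma=2p-3$. Then $p\ge2$, so $A$ has a block of size $p$ at $1$ or $-1$. Take $f=\omega T_{N-2r-1}$. By Lemma~\ref{lem:tools}(c), $V_r(f)\lesssim N^{r+1}$. The degree of $f$ is $N+1$, and comparing leading coefficients gives $f-\SN(f)=(-\frac14)^{r+1}T_{N+1}$. The claim follows from
\[ |T_{N+1}^{(p-1)}(\pm1)|=\prod_{j=0}^{p-2}\frac{(N+1)^2-j^2}{2j+1}\asymp N^{2p-2}. \]

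Otherwise $\gamma=m-1>2p-3$, so either $m>p$ or $m=1$. In both cases $A$ has a block of size $m$ at some $\lambda\in(-1,1)$; for $m=1$ this is because $A^2\ne I$. Fix a real $\chi\in C_c^\infty(-1,1)$ with $\chi^{(m-1)}(0)=1$, and put $f(x)=(aN)^{-r}\chi(aN(x-\lambda))$, where $a\ge2/(1-|\lambda|)$. Then $V_r(f)$ is independent of $a$ and $N$, and $|\alpha_n[f]|\le C_\lambda(aN)^{-r-1}$. Differentiating $\cos(n\arccos x)$ gives $|T_n^{(m-1)}(\lambda)|\le C_\lambda N^{m-1}$ for $n\le N$. Hence
\[ |(f-\SN(f))^{(m-1)}(\lambda)|\ge(aN)^{m-1-r}(1-C'_\lambda a^{-m}), \]
with $C'_\lambda$ independent of $a$ and $N$. It remains to fix $a$ large.
\end{proof}

\begin{remark}\label{rem:threshold}
The condition $r>\gamma$ cannot be weakened. If $r\le m-1$ and $|\lambda|<1$, then $(x-\lambda)_+^r$ is not defined on a block of size $m$ at $\lambda$. On a block of size $p$ at $\pm1$, the nonzero terms of the series of $f_r$ have norm of order $n^{2p-3-r}$, by \eqref{eq:model}. So the series diverges when $r\le2p-3$. When $r=2p-2\ge2$ it converges by Theorem~\ref{thm:main}, but not absolutely. This case lies outside the framework of \cite{SS}, which requires absolute convergence.
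\end{remark}

\subsection{Relaxing the smoothness requirements by a filter}

Fix an even function $\sigma\in C^\infty(\mathbb R)$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
\[ \FN(f)=\sumd{N}\sigma(n/N)\,\alpha_n[f]\,T_n. \]
Evaluating $\FN(f)(A)$ takes no more matrix products than evaluating $\SN(f)(A)$. Such filters are a standard remedy for the Gibbs phenomenon \cite{GS}. It is also classical that suitable polynomials approximate a function and its derivatives simultaneously at the optimal rates \cite[Chapter 8]{DL}. The point of the next theorem is that the filter attains this rate with a constant that depends on $A$ only through $K_{m,m}(A)$.

\begin{theorem}\label{thm:filter}
Let $r\ge m$ and $N\ge2r$. If the Jordan blocks of $A\in\Mk$ have size at most $m$, then
\[ \norm{f(A)-\FN(f)(A)}\lesssim K_{m,m}(A)\,V_r(f)\,N^{m-1-r},\qquad f\in W_r. \]
Conversely, for every polynomial $q$ of degree at most $N$ there is a Jordan block $J\in\mathcal M_m$ such that $\norm{f_r(J)-q(J)}_2\gtrsim N^{m-1-r}$.
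\end{theorem}
\begin{proof}
Write $K=K_{m,m}(A)$. Let $\psi$, $M$ and $\Psi$ be as in Lemma~\ref{lem:tools}(b), with $m+1$ derivatives and $\varepsilon\le3/4$. We use \eqref{eq:P} with $p=m$, together with $|\sin\theta|+\varepsilon\le(|\sin(\theta-u)|+\varepsilon)(1+|u|/\varepsilon)$, to obtain
\begin{equation}\label{eq:mult}
\bigg\lVert\sumd{\infty}\psi(\varepsilon n)e^{n(i\theta-\varepsilon)}T_n(A)\bigg\rVert
=\bigg\lVert\frac1{2\pi}\int_{-\pi}^\pi P(e^{i(\theta-u)-\varepsilon})\Psi(u)\dd u\bigg\rVert
\lesssim MK\varepsilon^{-m}(|\sin\theta|+\varepsilon)^{1-m}.
\end{equation}
We claim that for $z\in\Omega$,
\begin{equation}\label{eq:filtertail}
\bigg\lVert\sum_{n\ge1}(1-\sigma(n/N))\,w^nT_n(A)\bigg\rVert\lesssim Ks^{-m}\rho^{1-m}e^{-Ns/8}.
\end{equation}
If $Ns\ge1$, take $\varepsilon=s/2$, and let $\psi(x)=(1-\sigma(x/(\varepsilon N)))e^{-x}$ for $x>0$ and $\psi(x)=0$ otherwise. Since $\varepsilon N\ge1/2$ and $\psi$ vanishes for $x\le Ns/4$, we may take $M\lesssim e^{-Ns/8}$. Then \eqref{eq:mult} gives \eqref{eq:filtertail}. If $Ns<1$, take $\varepsilon=1/N>s$ and $\psi(x)=\sigma(x)e^{(1-Ns)x}$, so that $M\lesssim1$. The sum in \eqref{eq:filtertail} is now $P(w)$ minus the sum in \eqref{eq:mult}, and both have norm $\lesssim Ks^{-m}\rho^{1-m}$. This proves the claim.

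By \eqref{eq:gen} and \eqref{eq:filtertail}, $\norm{(g_z-\FN(g_z))(A)}\lesssim Kd^{-m}e^{-cNd}$. Since $\FN$ reproduces polynomials of degree at most $r$, \eqref{eq:error} holds with $\FN$ in place of $\SN$. The upper bound follows from \eqref{eq:moment} with $a=m$.

For the lower bound, put $\ell=r-m+1$, and fix a nonnegative $\chi\in C_c^\infty(1,5)$ that equals $1$ on $[2,4]$. The functional
\[ g\mapsto\sum_n\chi(n/N)\sin((n-\ell)\pi/2)\,\alpha_n[g] \]
has norm $\lesssim1$ on $C[-1,1]$, by Lemma~\ref{lem:tools}(b) with two derivatives. It vanishes at $q^{(m-1)}$, and by \eqref{eq:model} its value at $f_r^{(m-1)}=f_\ell$ is $\gtrsim N^{-\ell}$. Thus $|(f_r-q)^{(m-1)}(\lambda)|\gtrsim N^{-\ell}$ for some $\lambda\in[-1,1]$. Take $J$ with this eigenvalue.
\end{proof}

Let $E_N^\sigma(A)$ be defined like $E_N(A)$, with $\FN$ in place of $\SN$. The following converse, proved in Appendix~\ref{app:converse}, shows that the errors in turn control the resolvent constant.

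\begin{theorem}\label{thm:converse}
Let $r\ge m$ and $0<\delta<1$. Let $A\in\Mk$ have spectrum in $[-1+\delta,1-\delta]$ and Jordan blocks of size at most $m$. Put
\[ M(A)=\max_{0\le j\le2r}\norm{A^j}+\sup_{N\ge2r}N^{r+1-m}E^\sigma_N(A). \]
Then $C^{-1}M(A)\le K_{m,m}(A)\le CM(A)$, where $C$ depends only on $m$, $r$, $\sigma$ and $\delta$.
\end{theorem}

\subsection{Exact dependence on the matrix size}

We return to the truncated expansion and decide when the logarithm in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:size}
Let $1\le p\le m$ and $r>\gamma$, and use the spectral norm. There is $K_0=K_0(m,r)$ such that for all $K\ge K_0$, $k\ge m$ and $N\ge2r+2$, the quantity
\[ \sup\{E_N(A):A\in\Mk,\ K_{m,p}(A)\le K\} \]
is bounded above and below by positive constants, depending only on $m$, $r$ and $K$, times
\[ \begin{cases}N^{\gamma-r}\log(1+\min\{N,k\}),& m\ge\max\{2,2p-2\},\\ N^{\gamma-r},&\text{otherwise}.\end{cases} \]
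The lower bounds hold already for real matrices and real functions.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper}. The lower bound, proved in Appendix~\ref{app:lower}, uses a matrix whose eigenvalues sit near consecutive extrema of the oscillating function $(f_r-\SN(f_r))^{(m-1)}$. Its Jordan basis is chosen so that these oscillations add up, while the corresponding terms of the resolvent cancel.

\section{Examples}\label{sec:examples}

The examples in this section follow directly from the results above and involve no numerical experiments.

\subsection{Jordan blocks}

Let $J$ be the block of size $4$ with eigenvalue $1$. By Remark~\ref{rem:threshold}, the sequence $\SN(f_4)(J)$ diverges. By Theorem~\ref{thm:filter}, $\FN(f_4)(J)$ converges to $f_4(J)$ with error $O(N^{-1})$.

The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:filter} use $f$ only through \eqref{eq:rep}, and their proofs work for real $r>\gamma$ and real $r>m-1$, respectively. The rectangle in the proof of Lemma~\ref{lem:cauchy} gives \eqref{eq:rep} for $x_+^r$ with any real $r>0$, with $q=0$ and with $1$ in place of $V_r(f)$. By reflection, the same holds for $|x|^r$.

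In \cite[Section 4.3]{SS}, the function $|x|^{3.5}$ is evaluated on a block of size $4$ at $0.7$ and on a block of size $3$ at $1$. Neither case is covered by the theory there, and convergence was not observed in the second. Both have $\gamma=3$, so both expansions converge with error $O(N^{-1/2})$, in agreement with \cite{Wang}. On the second block, the filter improves the bound to $O(N^{-3/2})$.

\subsection{Matrices with an ill-conditioned Jordan basis}

Let $A=D+U$ be block upper triangular with $m$ diagonal blocks of arbitrary sizes. Suppose that its block diagonal part $D$ is Hermitian with spectrum in $[-1,1]$. With $R_D=(zI-D)^{-1}$ we have $R(z)=\sum_{j<m}(R_DU)^jR_D$, so that $K_{m,m}(A)\le\sum_{j<m}\norm{U}_2^j$ in the spectral norm. For $\norm{U}_2\le1$, $r\ge m$ and $N\ge2r$, we conclude that
\[ \norm{f(A)-\FN(f)(A)}_2\lesssim V_r(f)N^{m-1-r}, \]
whatever the size of $A$ and the gaps between its eigenvalues. A bound containing $\norm{Z}_2\norm{Z^{-1}}_2$ cannot give this. Already for $A=\left(\begin{smallmatrix}0&1\\0&\varepsilon\end{smallmatrix}\right)$ with $0<\varepsilon\le1$, the spectral projections have norm at least $1/\varepsilon$, and so $\norm{Z}_2\norm{Z^{-1}}_2\ge1/\varepsilon$.

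\begin{appendices}

\section{Complementary proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:tools}}\label{app:tools}

(a) Spijker's lemma \cite{Spijker} states that a quotient $h$ of polynomials of degree at most $D$, with no pole on the unit circle, satisfies $\int_0^{2\pi}|h'(e^{iu})|\dd u\le2\pi D\max_{|\xi|=1}|h(\xi)|$. Write
\[ h^{[n]}(\xi)=\frac1{2\pi}\int_{-\pi}^\pi h(\xi e^{-iu})\mathcal D_n(u)\dd u,\qquad \mathcal D_n(u)=\frac{\sin((n+\frac12)u)}{\sin(u/2)}, \]
and recall that $|\mathcal D_n(u)|\le\min\{2n+1,\pi/|u|\}$. For $n\le D$ this already gives the first bound. For $n>D$ it shows that the range $|u|\le D/n$ contributes $O(\log(1+D))$. For $D/n\le u\le\pi$, the second mean value theorem gives $|\int_u^\pi\mathcal D_n|\le2\pi/D$. Integrating by parts and using Spijker's lemma, we see that this range contributes at most $(1+2\pi D)/D$. The range $-\pi\le u\le-D/n$ is treated in the same way. The second bound follows from the first by summation by parts against the decreasing sequence $|\zeta|^j$, $j>n$.

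(b) Summing absolute values gives $|\Psi(u)|\le CM/\varepsilon$. The coefficients of $(1-e^{iu})^J\Psi(u)$ are the $J$-th differences of $\psi(\varepsilon n)$, which are at most $C_JM\varepsilon^J(1+\varepsilon|n|)^{-2}$ in modulus. Hence $|u|^J|\Psi(u)|\le C_JM\varepsilon^{J-1}$. The two bounds together give the claim.

(c) With $x=\cos\phi$ we have
\[ \frac{\mathrm d}{\mathrm dx}\big(\sin^a\phi\;G(\phi)\big)=-\sin^{a-2}\phi\,\big(a\cos\phi\;G(\phi)+\sin\phi\;G'(\phi)\big). \]
Start from $a=2r+2$ and $G(\phi)=q(\cos\phi)$, and apply this identity $r+1$ times. It follows that $(\omega q)^{(r+1)}(x)=\sum_{j\le r+1}c_j(\phi)G^{(j)}(\phi)$, where the $c_j$ are trigonometric polynomials depending only on $r$. Now integrate, and use Bernstein's inequality $\int_0^{2\pi}|G^{(j)}|\le n^j\int_0^{2\pi}|G|$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Write $M=M(A)$. The bound $M\lesssim K_{m,m}(A)$ follows from Theorem~\ref{thm:filter} and from Cauchy's formula for $A^j$ on the curve $d=1$.

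For the converse, we first note that a polynomial $q$ whose degree is bounded in terms of $r$ satisfies
\begin{equation}\label{eq:low}
\norm{q(A)}\lesssim M\max_{[-1,1]}|q| .
\end{equation}
This is seen by writing $q=\mathcal F_{2r}(q)+(q-\mathcal F_{2r}(q))$.

Let $z\in\Omega$. Put $\varphi(x)=\sigma(x/2)-\sigma(x)$, which vanishes unless $1/2<|x|<2$, and let $j_0$ be the least integer with $2^{j_0-2}\ge2r+2$. Then
\[ P(w)=\sumd{\infty}\sigma(n/2^{j_0})w^nT_n(A)+\sum_{j\ge j_0}q_j(A),\qquad q_j=\sum_{n\ge1}\varphi(n/2^j)w^nT_n. \]
Apply Lemma~\ref{lem:tools}(b) with two derivatives, $\varepsilon=2^{-j}$ and $\psi(x)=\varphi(x)e^{-2^jsx}1_{x>0}$. It gives $\int_0^\pi|q_j(\cos\phi)|\dd\phi\lesssim e^{-2^js/4}$, and so $V_r(\omega q_j)\lesssim2^{j(r+1)}e^{-2^js/4}$ by part (c). The expansion of $\omega q_j$ contains only those $T_n$ with $n>2^{j-1}-2r-2\ge2^{j-2}$. Hence $\FN(\omega q_j)=0$ for $N=2^{j-2}$, and the definition of $M$ yields
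\[ \norm{(\omega q_j)(A)}\lesssim M2^{jm}e^{-2^js/4}. \]
Summing over $j$, and using \eqref{eq:low} for the first sum in $P(w)$, we get $\norm{\omega(A)P(w)}\lesssim Ms^{-m}$. Therefore $\norm{\omega(A)R(z)}\lesssim Ms^{-m}\rho^{-1}\lesssim Md^{-m}$. Applying \eqref{eq:low} to the polynomial $x\mapsto(\omega(z)-\omega(x))/(z-x)$, we conclude that
\[ |\omega(z)|\,\norm{R(z)}\lesssim Md^{-m},\qquad z\in\Omega. \]
This proves $\norm{R(z)}\le CMd^{-m}$ where $b(z)\ge\delta/2$.

On the closed disc $|z-1|\le\delta/2$, consider the analytic function $(z-a)^mR(z)$ with $a=1-\delta/2$. On the boundary we have $|z-a|\le2d(z)$, so its norm there is at most $2^mCM$. By the maximum principle the same bound holds inside, where $|z-a|\ge d(z)$. The disc around $-1$ is treated symmetrically. \qed

\subsection{Proof of Theorem~\ref{thm:size}: the upper bound}\label{app:upper}

Theorem~\ref{thm:main} covers every case except $m=p=1$. For that case we use the following result \cite[Theorem 1.1]{MS}.

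\begin{theorem}[Majdak and Suciu]\label{thm:MS}
For each $K'$ there is $C$ with the following property. Let $W$ be an operator on a complex Hilbert space, with spectrum in the closed unit disc, such that $(1-|w|)\norm{(I-wW)^{-1}}\le K'$ for $|w|<1$. Then $\norm{\sum_{j=0}^{n-1}e^{ij\theta}W^j}\le Cn$ for all $n\ge1$ and $\theta\in\mathbb R$.
\end{theorem}

All norms in this subsection are spectral. Let $K_{1,1}(A)\le K$, where $K\ge1$. Then $A$ is diagonalizable. Put $B=I-A^2$, let $Q$ be its square root with nonnegative spectrum that is a function of $B$, and let $W_\pm=A\pm iQ$. The spectra of $W_\pm$ lie on the unit circle. Checking on eigenvectors, we find
\begin{equation}\label{eq:W}
T_n(A)=\tfrac12(W_+^n+W_-^n),\qquad (I-wW_\pm)^{-1}=\tfrac12I+P(w)\pm\tfrac i2QR(z).
\end{equation}

We estimate $QR(z)$. Cauchy's formula on $d=1$ gives $\norm A\lesssim K$. The maximum principle for $zR(z)$ outside this curve shows that $\norm{R(z)}\le2K/d$ for all $z\notin[-1,1]$. For $t>0$ and $y=\sqrt{1+t}$ we have $(tI+B)^{-1}=(R(y)-R(-y))/(2y)$. Hence $\norm{(tI+B)^{-1}}\le4K/t$ and $\norm{B(tI+B)^{-1}}\le5K$. Let $s\le3/4$. As in the usual proof of the moment inequality, we split the integral
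\[ Q=\frac1\pi\int_0^\infty t^{-1/2}B(tI+B)^{-1}\dd t \]
at $t=\rho^2$, and obtain
\[ \norm{QR(z)}\lesssim K\rho\,\norm{R(z)}+K\rho^{-1}\norm{BR(z)}. \]
Here $\norm{R(z)}\lesssim K/(s\rho)$. Also $BR(z)=(1-z^2)R(z)+zI+A$ has norm $\lesssim K\rho/s$, because $\rho\ge s$. Thus $\norm{QR(z)}\lesssim K^2/s$.

By \eqref{eq:P} and \eqref{eq:W}, $(1-|w|)\norm{(I-wW_\pm)^{-1}}\lesssim K^2$ for $s\le3/4$. The maximum principle extends this bound to the whole disc. Theorem~\ref{thm:MS} now gives $\norm{\sum_{j=0}^ne^{ij\theta}T_j(A)}\le C_K(n+1)$. For $z\in\Omega$, summation by parts yields
\[ \Big\lVert\sum_{n>N}w^nT_n(A)\Big\rVert\le C_K\Big((N+1)e^{-Ns}+s\sum_{n>N}(n+1)e^{-ns}\Big)\lesssim C_Ks^{-1}e^{-Ns/2}. \]
Therefore $\norm{(g_z-\SN(g_z))(A)}\lesssim C_Kd^{-1}e^{-cNd}$. By \eqref{eq:error} and \eqref{eq:moment}, $E_N(A)\lesssim C_KN^{-r}$. \qed

\subsection{Proof of Theorem~\ref{thm:size}: the lower bound}\label{app:lower}

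We first locate the oscillations of $e_N=f_r-\SN(f_r)$. Tails of this kind are evaluated at a fixed point in \cite[Lemma 2.4]{Wang}. We need a version that is uniform near the singularity.

\begin{lemma}\label{lem:osc}
Let $r\ge m\ge1$. There are $c,C,N_0>0$, depending only on $m$ and $r$, such that for $N\ge N_0$ and $2\le n\le\sqrt N$ one can find points $0<x_1<\dots<x_n\le\min\{Cn/N,1/2\}$ with
\[ \sum_{j=1}^n(-1)^je_N^{(m-1)}(x_j)\ge N^{m-1-r}(c\log n-C). \]
\end{lemma}
\begin{proof}
Let $G(u)=e_N(\sin u)$ for $0<u\le1/2$. Let $l$ run over the integers greater than $N$ for which $l-r$ is odd, and let $l_0$ be the first of them. For $0\le i\le m-1$, formula \eqref{eq:model} gives the absolutely convergent series
\[ G^{(i)}(u)=\frac2\pi\sum_la_i(l)\sin(lu-\vartheta_i),\qquad a_i(l)=\frac{l^i}{\prod_{j=0}^r(l-r+2j)},\qquad \vartheta_i=\frac{(r-i)\pi}2. \]
Multiplying by $\pi\sin u$ and rearranging, we get
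\[ \pi\sin u\;G^{(i)}(u)=a_i(l_0)\cos((l_0-1)u-\vartheta_i)+\sum_l\big(a_i(l+2)-a_i(l)\big)\cos((l+1)u-\vartheta_i). \]
The partial sums of the last cosines are at most $1/\sin u$ in modulus, and the second differences of $a_i$ are $O(l^{i-r-3})$. Summation by parts therefore gives
\[ G^{(i)}(u)=\frac{a_i(l_0)\cos((l_0-1)u-\vartheta_i)}{\pi\sin u}+O(N^{i-r-2}u^{-2}),\qquad a_i(l_0)\asymp N^{i-r-1}. \]
Put $u_j=(j\pi+\vartheta_{m-1})/(l_0-1)\asymp j/N$ and $x_j=\sin u_j$. For large $N$ we have $u_n\le1/2$, and
\[ (-1)^jG^{(m-1)}(u_j)\ge N^{m-1-r}\big(c/j-C/j^2\big),\qquad |G^{(i)}(u_j)|\lesssim N^{i-r}/j\le N^{m-1-r}/j^2\quad(i<m-1). \]
By the chain rule, $e_N^{(m-1)}(\sin u)=(\cos u)^{1-m}G^{(m-1)}(u)+O\big(\sum_{i<m-1}|G^{(i)}(u)|\big)$. Summing over $j$ proves the lemma.
\end{proof}

We turn to the lower bound, in the spectral norm. Taking the direct sum with a zero matrix does not decrease $E_N$, and a zero matrix has $K_{m,p}\le1$. So it suffices to construct matrices of size at most $k$.

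Take the Jordan block of size $m$ at $0$ if $\gamma=m-1$, and the block of size $p$ at $1$ otherwise. By Lemma~\ref{lem:jordan} and Theorem~\ref{thm:each}, this block has $K_{m,p}\lesssim1$ and $E_N\gtrsim N^{\gamma-r}$. This settles the cases without a logarithm, and also the case where $\min\{N,k\}$ is bounded in terms of $m$ and $r$. From now on $m\ge\max\{2,2p-2\}$, so that $\gamma=m-1$, and $\min\{N,k\}$ is large.

Let $n$ be the largest even integer not exceeding $\min\{k/m,\sqrt N\}$, and take $x_1,\dots,x_n$ from Lemma~\ref{lem:osc}. Then $nx_n\lesssim1$. Put
\[ D=\diag(x_1,\dots,x_n),\qquad \Lambda(g)=\sum_{j=1}^n(-1)^jg(x_j). \]
Since $n$ is even, $|\Lambda(g)|\le\int_0^{x_n}|g'|$. We amplify this functional by a scaling, in the spirit of the examples in \cite{LT}. The vectors $v_1=n^{-1/2}((-1)^j)_{j=1}^n$ and $v_2=n^{-1/2}(1,\dots,1)^T$ are orthonormal. Let $X$ be the symmetric matrix that multiplies $v_1$ by $n$, multiplies $v_2$ by $1/n$, and fixes their orthogonal complement. Put $B=XDX^{-1}$.

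Both $X-nv_1v_1^T$ and $X^{-1}-nv_2v_2^T$ have norm at most one, and $v_1^Tg(D)v_2=\Lambda(g)/n$. Hence
\begin{equation}\label{eq:B}
v_1^Tg(B)v_2=n\Lambda(g),\qquad \norm{g(B)}_2\le n\Big(\int_0^{x_n}|g'|+3\max_{[0,x_n]}|g|\Big).
\end{equation}
Let $H$ be the nilpotent Jordan block of size $m$, and define the real matrix
\[ A=B\otimes I_m+\eta\,I_n\otimes H,\qquad \eta=n^{-1/(m-1)}. \]
Its size is $nm\le k$, its eigenvalues are the $x_j$, and
\begin{equation}\label{eq:gA}
g(A)=\sum_{i=0}^{m-1}\frac{\eta^i}{i!}\,g^{(i)}(B)\otimes H^i.
\end{equation}

We check that $K_{m,p}(A)\lesssim1$. Let $z\in\Omega$, let $\lambda$ be the point of $[0,x_n]$ nearest to $z$, and put $d_0=|z-\lambda|\le2$. For $x\in[0,x_n]$ we have $|z-x|^2\ge d_0^2+(x-\lambda)^2$, and so $\int_0^{x_n}|z-x|^{-m-1}\dd x\lesssim d_0^{-m}$. Since $\eta^{m-1}=1/n$, \eqref{eq:B} gives
\[ \eta^{m-1}\norm{(zI-B)^{-m}}_2\lesssim d_0^{-m}. \]
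For $1\le i<m$, apply \eqref{eq:B} to $g(x)=(z-x)^{-i}-z^{-i}$, which vanishes at $0$. This gives
\[ \norm{(zI-B)^{-i}}_2\le d_0^{-i}+4i\,nx_n\,d_0^{-i-1}\lesssim d_0^{-m}. \]
By \eqref{eq:gA} with $g=g_z$, it follows that $\norm{(zI-A)^{-1}}_2\lesssim|z-\lambda|^{-m}$. Now \eqref{eq:interior} with $\delta=1/2$ and $j=m$ yields $K_{m,p}(A)\lesssim1$. We choose $K_0\ge1$ above this bound and above the bound for the single blocks.

Finally, take $g=e_N$ in \eqref{eq:gA}. The coefficient of $H^{m-1}$ is a submatrix of $e_N(A)$. By \eqref{eq:B} and Lemma~\ref{lem:osc},
\[ E_N(A)\ge\norm{e_N(A)}_2\ge\frac{|\Lambda(e_N^{(m-1)})|}{(m-1)!}\gtrsim N^{m-1-r}\log n\gtrsim N^{\gamma-r}\log(1+\min\{N,k\}). \]
This completes the proof of Theorem~\ref{thm:size}. \qed

\begin{remark}
For $m=1$, the logarithm in Theorem~\ref{thm:main} cannot be removed in general norms. Keep $n$, $D$ and $\Lambda$ as above, now with $m=1$. Let $Y$ be the lower triangular matrix of ones, and put $A=Y^{-1}DY$. Column $j$ of $g(A)$ has the entry $g(x_j)$ on the diagonal, the entries $g(x_i)-g(x_{i-1})$ in the rows $i>j$, and zeros elsewhere. In the maximum column sum norm we thus have $K_{1,1}(A)\lesssim1$, while $\norm{e_N(A)}\ge|\Lambda(e_N)|\gtrsim N^{-r}\log n$ for large $n$.
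\end{remark}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{Arnold} L.~Arnold. Rates of decay for $(\alpha,\beta)$-Ritt--Kreiss operators. arXiv:2606.14323, 2026.

\bibitem{BS} N.~Borovykh and M.~N. Spijker. Resolvent conditions and bounds on the powers of matrices, with relevance to numerical stability of initial value problems. \emph{J. Comput. Appl. Math.}, 125:41--56, 2000.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Dynkin} E.~M. Dyn'kin. An operator calculus based on the Cauchy--Green formula. \emph{Zap. Nauchn. Sem. LOMI}, 30:33--39, 1972.

\bibitem{GS} D.~Gottlieb and C.-W. Shu. On the Gibbs phenomenon and its resolution. \emph{SIAM Rev.}, 39:644--668, 1997.

\bibitem{GKL} S.~G\"uttel, D.~Kressner, and K.~Lund. Limited-memory polynomial methods for large-scale matrix functions. arXiv:2002.01682, 2020.

\bibitem{Higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.

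\bibitem{LT} R.~J. LeVeque and L.~N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. \emph{BIT}, 24:584--591, 1984.

\bibitem{LWL} W.~Liu, L.-L. Wang, and H.~Li. Optimal error estimates for Chebyshev approximations of functions with limited regularity in fractional Sobolev-type spaces. \emph{Math. Comp.}, 88:2857--2895, 2019.

\bibitem{LowSu} G.~H. Low and Y.~Su. Quantum eigenvalue processing. arXiv:2401.06240, 2024.

\bibitem{MS} W.~Majdak and L.~Suciu. The Kreiss resolvent condition and weighted Ces\`aro convergence on Hilbert spaces. arXiv:2612.23768, 2026.

\bibitem{SS} N.~Sharon and Y.~Shkolnisky. Evaluating non-analytic functions of matrices. arXiv:1507.03917.

\bibitem{Spijker} M.~N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 31:551--555, 1991.

\bibitem{SW} J.~C. Strikwerda and B.~A. Wade. A survey of the Kreiss matrix theorem for power bounded families of matrices and its extensions. \emph{Banach Center Publ.}, 38:339--360, 1997.

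\bibitem{TT} K.-C. Toh and L.~N. Trefethen. The Kreiss matrix theorem on a general complex domain. \emph{SIAM J. Matrix Anal. Appl.}, 21:145--165, 1999.

\bibitem{ATAP} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{Wang} H.~Wang. On the deterioration of convergence rate of spectral differentiations for functions with singularities. arXiv:2501.01199, 2025.

\end{thebibliography}

\end{document}
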